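# On the Consensus Power Needed for Partial Wait-Freedom in Disjoint-Access-Parallel Transactional Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A transactional memory (TM) is *partially wait-free* if read-only transactions always commit in finitely many of their own steps, while updating transactions need only commit when they run alone. Kuznetsov and Ravi proved that a strictly serializable TM of this kind cannot be strictly disjoint-access parallel (DAP). We determine exactly when their impossibility extends to *weak* DAP. For n ≥ 3 processes, dynamic transactions, and deterministic algorithms and base objects, such a TM exists if and only if the base objects have consensus number at least n − 2. Thus read/write registers suffice for three processes but not for four, although partial wait-freedom and DAP are each achievable separately from registers. The threshold becomes n − 1 if all operations must be wait-free. It is also n − 1 if operations must be starvation-free and reads must not return outdated versions. With both requirements it is n. The matching implementations are opaque and progressive, and use unbounded memory.

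## 1 Introduction

A transactional memory lets a process group accesses to shared data items into a *transaction*, which either commits or aborts. The implementation carries out these accesses by applying primitives to *base objects*. We require *strict serializability*: committed transactions must appear to run one at a time, in an order consistent with real time.

Kuznetsov and Ravi [11] introduced the class RWF of strictly serializable TMs in which read-only transactions commit wait-free and updating transactions commit in the absence of concurrency. They combined it with *disjoint-access parallelism*, which forbids unrelated transactions to contend on base objects. They proved that no TM in RWF is strict DAP. Under weak DAP, they showed that a transaction with m reads can be forced to perform Ω(m) expensive patterns, each a read-after-write or an atomic write-after-read. Whether the impossibility itself extends to weak DAP is posed as an open question in Ravi's thesis [16].

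Could ordinary reads and writes be enough? The Ω(m) bound allows this, and each requirement alone can be met with registers. There is a strict DAP TM from registers whose read-only transactions may abort [12]. Without DAP, one obtains RWF by keeping all data and a version number in one register. Every transaction reads that register once. An updater takes a try-lock made of flags and installs a new state if the version number is unchanged.

We show that the combination needs primitives whose consensus number grows with the number of processes, and we find the exact value. For n ≥ 3, a deterministic weak DAP TM in RWF with dynamic transactions exists if and only if the consensus number of its base objects is at least the following.

| | starvation-free operations | wait-free operations |
|---|---|---|
| reads may return old versions | **n − 2** | **n − 1** |
| reads are fresh | **n − 1** | **n** |

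Fresh reads do not return values overwritten before the read began, as one expects of a single-version TM. The lower bound n − 2 holds even without starvation-freedom.

First, we prove the lower bounds. Strict serializability lets two readers disagree about a concurrent update, since one can be ordered before it and the other after. Weak DAP removes this freedom while the earlier reader is still running. That reader may go on to read an unrelated item, and it cannot tell when that item was written. Readers must therefore agree, and we extract a consensus algorithm from their agreement.

We then give matching implementations. When old versions are allowed, the argument above needs an idle process to write the unrelated item, and this loss turns out to be real. If *all* processes are caught up in deciding the fate of one update, the last reader can stay out of the agreement. It knows which transaction every process is running, and this identifies a consistent snapshot of the entire memory.

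**Roadmap.** Section 2 gives the model, and Section 3 defines the TM classes and proves an auxiliary lemma. Section 4 contains the lower bounds and Section 5 the implementations. Section 6 discusses earlier work, and Section 7 concludes.

## 2 Model

We use the model of [11].

**TM interface.** There are n ≥ 3 asynchronous processes and at least two data items, called *t-objects*, each with at least two possible values. A process runs one transaction at a time, and the s-th transaction of process p is named (p, s). A transaction invokes the *t-operations* read(X), write(X, v) and tryC. Any of them may return *abort*, and tryC may return *commit*. We assume that a transaction reads a t-object at most once, and not after writing it. Other reads can be served from a private buffer.

Transactions are *dynamic*. In an execution, Rset(T) and Wset(T) contain the t-objects on which T has so far invoked reads and writes, and Dset(T) is their union. T is *read-only* if Wset(T) is empty, and *updating* otherwise.

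**TM implementations.** Algorithms are deterministic. The *type* of a base object is a set of states together with deterministic read-modify-write primitives, which any process may apply. A primitive is *trivial* if it never changes the state.

Let B be a set of types. An algorithm *from B* may use any number of objects of these types and of unbounded read/write registers, with initial states of its choice. The *consensus number* cons(B) is the supremum of the k for which there is a wait-free k-process consensus algorithm from B [9]. In such an algorithm all processes return the same value, which was proposed by a process that has started.

**Executions and configurations.** An *event*, or step, is an invocation, a response, or the application of a primitive. A *configuration* consists of the states of all processes and base objects. Executions start in the initial configuration, and E·F denotes concatenation. A transaction runs *solo* in a fragment that contains only its events.

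**Transaction orders.** A transaction is *t-complete* once it has returned commit or abort. A configuration is *t-quiescent* if all transactions started so far are t-complete. T precedes T′ *in real time* if T is t-complete before T′ starts. If neither precedes the other, they are *concurrent*.

**Contention.** Two events *contend* if they apply primitives to the same base object and at least one of the primitives is nontrivial. Two transactions *concurrently contend* after E if their next events contend.

## 3 TM classes

**TM correctness.** A *completion* of a finite execution commits some of the transactions with a pending tryC and aborts all other t-incomplete transactions. A *serialization* is a total order on the committed transactions of some completion, with two properties. It respects real time, and every read returns the value written by the last preceding committed writer of that t-object, or the initial value if there is none.

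A TM is *strictly serializable* if every finite execution has a serialization. It is *opaque* if every finite execution has such an order on all its transactions, with the condition on reads applying to every read that returns a value.

**Definition 1 (the class RWF [11]).** A strictly serializable TM is in RWF if:

- every t-operation of a read-only transaction returns a response other than abort within finitely many of its own steps; and
- every transaction that runs solo from a t-quiescent configuration commits within finitely many steps.

**Liveness and progress.** A TM has *wait-free operations* if every t-operation returns, possibly with abort, within finitely many of its own steps. It has *starvation-free operations* if every t-operation returns provided that no process stops forever inside a t-operation. It is *progressive* if a transaction aborts only when it shares a t-object with a concurrent transaction and at least one of the two writes that t-object.

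**Definition 2 (fresh reads).** A TM has *fresh reads* if every finite execution has a serialization with the following property. For all U and T in the serialization, if U writes X and commits before T invokes read(X), then U precedes T.

**Disjoint-access parallelism.** Given transactions T and T′ in an execution E, join two t-objects by an edge if both belong to the data set of T, of T′, or of one transaction concurrent with either of them. A TM is *weak DAP* [3, 11] if T and T′ concurrently contend after E only when their data sets intersect or are connected by a path in this graph. *Strict DAP* allows events of T and T′ to contend only if their data sets intersect.

The lower bounds use weak DAP only through the next lemma. It adapts lemmas of [3, 11] to fragments in which several transactions interleave.

**Lemma 1.** *Let α·β and α·γ be finite executions of a weak DAP TM, and let X ≠ Z be t-objects. Suppose that every transaction in α·β accesses only X. Suppose also that γ is a solo fragment of a new transaction that accesses only Z, and that its process takes no steps in β. Then α·β·γ and α·γ·β are executions, and they end in the same configuration.*

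*Proof.* It suffices to show that no event of β contends with an event of γ, because then neither fragment changes a base object accessed by the other.

Suppose that the i-th event of β contends with the j-th event of γ, with i + j minimal. Let β′ and γ′ be the prefixes preceding these two events. By minimality, no event of β′ contends with an event of γ′. Hence α·β′·γ′ is an execution, and after it the two transactions concurrently contend. One accesses only X, the other accesses only Z, and no transaction in this execution accesses both. This contradicts weak DAP. ∎

## 4 A lower bound on consensus number

We show that readers racing with a single writer must agree on the outcome, and then turn this agreement into consensus.

**Theorem 2.** *Let M be an n-process weak DAP TM in RWF, implemented from B. Then:*

- *(a) cons(B) ≥ n − 2;*
- *(b) cons(B) ≥ n − 1 if M has wait-free operations;*
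- *(c) cons(B) ≥ n − 1 if M has fresh reads and starvation-free operations;*
- *(d) cons(B) ≥ n if M has fresh reads and wait-free operations.*

*Proof.* Fix two t-objects X and Z. For each, write 0 for its initial value and 1 for some other value. Let W be the transaction "write(X, 1); tryC", run by process w = pₙ. Running solo from the initial configuration, W commits after some number ℓ of events.

Put r = n − 2 in cases (a) and (b), and r = n − 1 in cases (c) and (d). Consider the following protocol P on top of M.

- Each *reader* p₁, …, pᵣ invokes read(X). If the read returns 0, the reader decides 0 and halts, **leaving its transaction unfinished**. If it returns 1, the reader invokes tryC and decides 1 after committing.
- In cases (b) and (d), w runs W. It decides 1 if W commits and 0 if W aborts.
- In cases (a) and (c), w runs W for at most ℓ events and makes no decision.

A read cannot return a value other than 0 or 1, since its transaction could then go on to commit and violate strict serializability. Every process takes finitely many steps in P, whatever the others do. The number d of processes that are required to decide is n − 2, n − 1, n − 1 and n in the four cases. We must prove that cons(B) ≥ d, and we may assume d ≥ 2.

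**Claim 3.** *No execution of P contains two different decisions.*

*Proof.* Suppose that E contains both decisions. Let U be the transaction of a process that decides 1. Then U is committed in E, and either U = W or U has read 1 from X. So in every extension of E in which W is the only writer of X, every serialization contains W and places it no later than U.

In particular, W is not aborted in E. The decision 0 was therefore made by a reader. Its transaction R has read 0 from X and has invoked nothing else.

Let S be a new transaction "write(Z, 1); tryC". We construct an execution E·γ·ρ of M in which S runs solo and commits in γ, and R reads Z and commits in ρ. We also show that it has a serialization in which S precedes R.

*Cases (a) and (b).* Process pₙ₋₁ takes no steps in E. Let γ be its solo run of S from the initial configuration, in which S commits. By Lemma 1 with α empty, γ·E and E·γ are executions ending in the same configuration.

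Extend γ·E by the solo fragment ρ in which R reads Z and commits. This fragment exists because R is read-only. In γ·E·ρ, the transaction S precedes R in real time, so the read of Z returns 1. The same fragment ρ also extends E·γ. Since S is the only writer of Z, it precedes R in every serialization of E·γ·ρ.

*Cases (c) and (d).* Let the process that ran U run S. We first show that S commits if it runs solo after E.

By starvation-freedom, E has a finite extension E·F in which every t-incomplete transaction finishes its pending operation, invokes tryC if necessary, and becomes t-complete. The process of U takes no steps in F. Since E·F ends in a t-quiescent configuration, S commits in its solo run γ after E·F.

Let γ′ be the solo run of S after E, cut off after |γ| events if it is longer. By Lemma 1, E·F·γ′ is an execution, so determinism gives γ′ = γ. Thus E·γ is an execution. Extend it by the solo fragment ρ in which R reads Z and commits. As reads are fresh, E·γ·ρ has a serialization in which S precedes R.

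In all cases, consider this serialization of E·γ·ρ. R precedes W because R read 0 from X, and U precedes S by real-time order. Hence

R < W ≤ U < S < R,

a contradiction. ∎

**Claim 4.** *There is a wait-free algorithm from B for d processes, divided in advance into two nonempty teams, in which all processes output the same team and some member of that team has started.*

*Proof.* The executions of P form a finitely branching tree with no infinite branch, so the tree is finite. By Claim 3, each maximal execution has exactly one decided value. Call an execution *b-valent* if all its maximal extensions decide b, and *bivalent* if both values occur.

The empty execution is bivalent. If p₁ runs first, it reads 0. If W first runs solo and commits, then p₁ reads 1. In either case, any other response would violate strict serializability once p₁ went on to commit.

Let E be a longest bivalent execution. By Claim 3, nobody has decided in E, so each of the d deciding processes has a next step. Assign every process with a next step in P to team b if that step makes E b-valent. Both teams are nonempty because E is bivalent. In any extension of E, all decisions equal the team of the process that moves first.

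Initialize the base objects to their states after E. Our d processes will simulate processes of P from their states after E, treating invocations and responses as local steps. There are two cases.

- Both teams contain deciding processes. Each of our processes then simulates one deciding process, belongs to its team, and outputs its decision.
- All deciding processes are in the same team b. Then we are in case (a) or (c), d = r, and w alone forms team 1 − b. For i < r, our i-th process simulates pᵢ and belongs to team b. Our r-th process belongs to team 1 − b. It simulates one step of w and then simulates pᵣ. Each process outputs the decision of its reader.

Every run of this simulation is an extension of E in P. So the simulation is wait-free, and all outputs equal the team of the process that performs the first simulated step. ∎

The rest is the standard reduction from consensus to team consensus [13, 17]. We solve consensus for s ≤ d processes by induction on s, the case s = 1 being trivial. Give the s processes distinct roles in a new copy of the algorithm of Claim 4, using both teams. Each team has fewer than s members, so by induction it can agree on one of its members' inputs. Each process writes this value to its team's register, runs the algorithm of Claim 4, and returns the content of the output team's register. That register has been written, because a member of the team has started the algorithm. Hence cons(B) ≥ d. ∎

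## 5 Matching implementations

**Theorem 5.** *In each of the cases (a)–(d) of Theorem 2, if cons(B) meets the stated bound, then there is an n-process weak DAP TM in RWF from B with the properties assumed in that case. This TM is opaque and progressive, and has starvation-free operations.*

One algorithm covers all four cases. Each transaction W has its own *arbiter*, which decides whether its updates are applied. The process running W is the *owner*, and the other n − 1 processes are *jurors*. The arbiter contains one instance of k-process consensus. We call its roles *seats*, and the process in seat i proposes v by calling propose_i(v). Jurors compete for seats 1, …, j.

| case | k | j | owner's seat |
|---|---|---|---|
| (a) | n − 2 | n − 2 | none |
| (b) | n − 1 | n − 2 | k |
| (c) | n − 1 | n − 1 | none |
| (d) | n | n − 1 | k |

Note that k = 1 only in case (a) with n = 3.

**Lemma 6.** *If cons(B) ≥ k, there is a wait-free procedure getSeat from B, callable once by each juror, that returns a value in {1, …, j} ∪ {⊥} and satisfies the following.*

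1. *No two jurors get the same seat.*
2. *If a juror gets ⊥, then j = n − 2 and all jurors have already invoked getSeat.*
3. *If two jurors get ⊥, then k = 1, so they are the only jurors.*

*Proof.* If k = 1, each of the two jurors raises its own flag and then reads the other's. It returns 1 if that flag is down and ⊥ otherwise. The three properties are immediate.

If k ≥ 2, use j elections. Each is a binary tournament with one leaf per juror, in which 2-process consensus at each internal node selects the side that advances. An election has at most one winner. Moreover, once anyone has entered, some entrant has not lost. Indeed, if anyone has lost, take a highest node where this has happened. The loser's opponent at that node has entered and has not lost.

A juror enters elections 1, …, j in turn and returns the index of the first one it wins, or ⊥ if it loses all of them. Property 1 follows. If a jurors have invoked getSeat by some moment, then at most max(a − j, 0) have lost all elections by that moment. Since a ≤ n − 1 and j ≥ n − 2, properties 2 and 3 follow. ∎

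**The arbiter.** Besides consensus and getSeat, an arbiter has a verdict register D, registers in[q] and out[q] for each juror q, and a register bid. Initially bid = abort and the other registers hold ⊥. A juror may call judge repeatedly. Throughout the code, shared registers are accessed one at a time.

```
judge(W), by juror p in transaction (p,s), where W = (w,s')
 1  if in[p] = ⊥ then
 2      in[p] := s;  vote := bid
 3      i := getSeat()
 4      if i ≠ ⊥ then D := propose_i(vote)
 5      else out[p] := vote
 6  read out[q] for every juror q
 7  if two of the values read differ from ⊥ then
 8      D := (commit if both are commit, otherwise abort)
 9  if D ≠ ⊥ then return D
10  return the vector c with c[p] = s, c[w] = s',
        and c[q] = in[q] for every other q

settle(W), by the owner
11  if the owner has a seat then D := propose_k(commit); return
12  bid := commit
13  if in[q] = ⊥ for every juror q then D := commit
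14  wait until D ≠ ⊥
```

A vector returned in line 10 is called a *cut*.

**The TM.** For each t-object X and process p there are flags rflag[X][p] and wflag[X][p], initially 0. A register V[X] holds a pair (h, a). Here h is a list of entries (transaction, value), initially empty. The component a is initially ⊥ and may hold one further entry, the *announcement*.

The code below is for transaction T of process p. We write T.D for the verdict register of T's arbiter. The local variable cut is ⊥ when T starts. Lines 17 and 24 use the initial value of X if there is no suitable entry.

```
read(X)
15  if cut = ⊥ then
16      rflag[X][p] := 1
17      (h,a) := V[X];  u := value of the last entry of h
18      if a is an entry (W,v) then
19          res := judge(W)
20          if res = commit then u := v
21          if res is a vector then cut := res
22  if cut ≠ ⊥ then
23      (h,a) := V[X]
24      u := value of the last entry ((q,s),v) of h with s < cut[q]
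25  return u

write(X,v)
26  new[X] := v;  return ok                       (new is local)

tryC
27  result := (commit if Wset(T) is empty, otherwise abort)
28  if Wset(T) is not empty and cut = ⊥ then
29      for X in Wset(T): wflag[X][p] := 1
30      if wflag[X][q] = 0 for all X in Wset(T), q ≠ p then
31          for X in Wset(T):
                (h[X],a) := V[X];  V[X] := (h[X], (T,new[X]))
32          if rflag[X][q] = 0 for all X in Wset(T), q ≠ p
                then settle(T)
33          else T.D := abort
34          result := T.D
35          if result = commit then
                for X in Wset(T): append (T,new[X]) to h[X]
36          for X in Wset(T): V[X] := (h[X], ⊥)
37      for X in Wset(T): wflag[X][p] := 0
38  for X in Rset(T): rflag[X][p] := 0
39  return result
```

**Lemma 7.** *All writes to W.D write the same value. If this value is commit, the owner calls settle(W) before the first of these writes.*

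*Proof.* By Lemma 6(1) and line 1, each seat is used at most once. So all writes in lines 4 and 11 agree.

Suppose that line 8 is executed. By Lemma 6(3), k = 1 and neither juror ever gets a seat. The owner has no seat either, so lines 4 and 11 never write. All writes in line 8 agree, because they are determined by two registers that are each written once.

It remains to consider the owner's writes in lines 13 and 33. If it writes commit in line 13, then every juror that writes in[·] does so after bid was set to commit. All votes are then commit, and so are all values written to D.

Finally, in any execution in which the owner has not called settle, all votes and proposals are abort, and so are all values written to D. This covers line 33. Applied to prefixes, it also gives the second assertion. ∎

We say that W *takes effect* at the first write of commit to W.D. By Lemma 7, this happens only after W has made all its announcements and passed the test in line 32. Also, W.D ≠ ⊥ whenever W reaches line 34. So the verdict is written before W withdraws any announcement in line 36, and a t-complete updating transaction is committed exactly if it has taken effect.

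Two transactions that write X cannot be in lines 31–36 at the same time, because the one that raised its wflag on X later would have failed the test in line 30. This gives the following invariant.

> **(I)** The list in V[X] contains exactly the writers of X that have taken effect, in the order in which they did so, except that it omits the currently announced transaction.

The *current value* of X is the value written by the last writer of X to take effect, or the initial value if there is none. The next lemma explains why one juror can do without a seat.

**Lemma 8.** *Suppose that a call of judge(W) by p returns a cut c, and let t be the moment just before this call starts line 6. Then j = n − 2. At time t, every process q is running transaction (q, c[q]), and none of these transactions has taken effect.*

*Proof.* D never returns to ⊥, so it holds ⊥ from the start until p reads it in line 9. Hence p has not written D in line 4. In this call or an earlier one, p therefore got ⊥ from getSeat and wrote out[p]. By Lemma 6(2), j = n − 2, and every juror q wrote in[q] before t.

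Since p did not execute line 8, it read out[q] = ⊥ for every juror q ≠ p. So at time t, such a juror has performed neither the write in line 4 nor the write in line 5. It is still inside the call in which it wrote in[q], and thus inside a read of transaction (q, in[q]). Process p is inside a read of (p, c[p]). None of these transactions has called settle, so none has taken effect.

The owner announced W before p called judge(W). Since D = ⊥ at time t, the owner has not reached line 34 and W has not taken effect. ∎

A transaction obtains at most one cut. We call the moment t of Lemma 8 its *cut time*.

**Lemma 9.** *Suppose that read(X), in transaction T of process p, returns u.*

1. *If T has no cut when the read returns, then u is the current value of X from that response until T takes effect or lowers rflag[X][p], whichever happens first.*
2. *Otherwise, u is the value of X that was current at T's cut time.*

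*Proof.* (1) Let b be the moment at which T reads V[X] in line 17, and consider the transactions announced on X before b. Those that had withdrawn their announcement by b already had a verdict. If one was still announced, judge returned its verdict, which had therefore been written. So by the time the read returns, every one of these transactions that ever takes effect has done so. By (I) and line 20, u is the value of the last of them to take effect, or the initial value if none did.

Now let U ≠ T be announced on X after b. If U belongs to p, it starts after T has lowered its flag. Otherwise, before taking effect, U must read 0 from rflag[X][p] in line 32. This read follows b, and T raised the flag before b. So U cannot take effect until T has lowered the flag.

(2) Let c be the cut and t the cut time. By Lemma 8, at time t every transaction (q, s) with s < c[q] is t-complete, and no transaction with s ≥ c[q] has taken effect. Line 23 reads V[X] after t. By (I), the entries of its list with s < c[q] are exactly those of the writers of X that took effect before t. Line 24 selects the last of them. ∎

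*Proof of Theorem 5.* We verify the properties in turn.

*Opacity.* Given a finite execution, commit every t-incomplete transaction that has taken effect and abort the other t-incomplete transactions. Assign a point in time to each transaction T as follows.

- If T has taken effect, use the moment at which it did so. By line 28, such a transaction has no cut.
- If T has a cut, use its cut time.
- Otherwise, use the response of its last completed read, or its first event if there is no such read.

Order the transactions by these points, breaking ties arbitrarily. No point precedes the start of its transaction, and the point of a t-complete transaction precedes its end. So the order respects real time.

Every read that T completes without a cut returns no later than T's point, and T has not lowered its read flags by that point. By Lemma 9, all reads of T therefore return the values current at its point, before T's own writes are applied. Committed updaters are ordered by the moments at which they take effect. Hence every read returns the value of the last preceding committed writer, or the initial value if there is none.

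*Fresh reads.* In cases (c) and (d), we have j = n − 1, so by Lemma 8 there are no cuts. The point of T is then no earlier than the response of any of its reads. It thus follows the point of every transaction that committed before such a read was invoked.

*Weak DAP.* The flags of X and the register V[X] are accessed only by transactions with X in their data sets. A transaction T ≠ W accesses the arbiter of W only after finding W announced on a t-object that T reads. Then T is concurrent with W, and their data sets intersect. So if two transactions access the same base object, either their data sets intersect, or both data sets intersect that of a transaction concurrent with both. Weak DAP permits contention in either case.

*Liveness.* Consensus and getSeat are wait-free, so the only waiting is in line 14. Reads never abort, and the tryC of a read-only transaction only lowers flags and commits. Thus read-only transactions commit wait-free. In cases (b) and (d), line 14 is never reached, so all operations are wait-free.

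In cases (a) and (c), suppose that the owner reaches line 14 with D = ⊥ and that no process stops forever inside a t-operation. By line 13, some juror has written in[·]. If any juror gets a seat, it eventually writes D. Otherwise some juror gets ⊥, so by Lemma 6(2) all n − 1 ≥ 2 jurors have invoked getSeat. They all get ⊥ and write out[·], and the last to do so writes D in line 8. Hence operations are starvation-free.

*Progress.* An updating transaction T aborts only in one of three situations.

- T has a cut. It then read a t-object on which a concurrent writer was announced.
- T sees a raised flag in line 30 or 32. A concurrent transaction then accesses a t-object in Wset(T).
- T calls settle and the verdict is abort. Some juror has then called judge(T), so a concurrent transaction reads a t-object in Wset(T).

Thus the TM is progressive. A transaction running solo from a t-quiescent configuration has no concurrent transactions, so it does not abort. Its operations return by starvation-freedom, so it commits. The TM is therefore in RWF. ∎

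Registers have consensus number 1, and fetch-and-add objects have consensus number 2 [9]. Theorems 2 and 5 give the following answer to the question of [16].

**Corollary 10.** *For n ≥ 3, there is an n-process weak DAP TM in RWF from B if and only if cons(B) ≥ n − 2. In particular, registers suffice for three processes but not for four. Registers and fetch-and-add objects suffice for four processes but not for five.*

## 6 Related work

The closest results are those of Attiya, Hillel and Milani [3] and of Kuznetsov and Ravi [11]. The former show that wait-free read-only transactions in a DAP TM must write. The latter prove the strict DAP impossibility and the linear bound on expensive patterns. These results do not exclude weak DAP implementations from registers. The idea of moving an unrelated transaction in real time, used in Claim 3, comes from these papers. We use it to force agreement among readers. The valency argument in Claim 4 follows [6, 9], and the reduction through teams is from Neiger [13] and Ruppert [17].

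Guerraoui and Kapałka showed that obstruction-free TMs [7] and strongly progressive lock-based TMs [8] have consensus number 2, regardless of n. Our thresholds are of a different kind. They concern the base objects inside the implementation, since the behavior that RWF requires at the interface can be provided with registers alone.

Perelman, Fan and Keidar [15], Peluso et al. [14] and Bushkov et al. [4] prove other limitations of DAP, under different progress, visibility or consistency requirements. On the positive side, PermiSTM of Attiya and Hillel [2] already combines disjoint-access parallelism with read-only transactions that never abort, using compare-and-swap or stronger primitives. The contribution of Theorem 5 is to work with any base objects that meet the lower bound.

Several parts of our algorithm are standard. A per-transaction status that other transactions can settle appears in DSTM [10], per-process reader flags in TLRW [5], and tournaments for test-and-set in [1]. Selecting versions by a vector of counters is also common (see, e.g., [14]). To our knowledge, obtaining such a vector from a failed attempt to join a consensus instance, as in Lemma 8, is new.

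## 7 Concluding remarks

We have shown that, for deterministic implementations with dynamic transactions, the strict DAP impossibility for RWF extends to weak DAP exactly when the base objects have consensus number below n − 2. Among TMs with starvation-free operations, allowing old versions saves exactly one level of the consensus hierarchy, and allowing updaters to wait saves another.

The thresholds depend little on how weak DAP is defined. The lower bound invokes it only in executions where every transaction has accessed at most one t-object. In the upper bound, transactions with disjoint data sets share a base object only through a single concurrent transaction that intersects both.

Two questions remain open. Our algorithm keeps all versions and allocates an arbiter for every transaction. How much memory is needed at the threshold n − 2? Also, Claim 3 relies on a reader being able to extend its read set. What is the threshold if each transaction must declare in advance a small superset of the t-objects it will access?
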